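# SECOND-ORDER LIMITS OF AVERAGING AND DERIVATIVE ESTIMATION UNDER GAUSSIAN NOISE, AND A TUNING THRESHOLD AT √3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged stochastic approximation is first-order efficient when the function is linear near its root up to a remainder of order $\eta>1$. A derivative estimate can therefore help only at second order, and we determine by how much. We assume fixed dimension, linear growth, strong monotonicity toward the root, and independent additive Gaussian noise. The algorithm is not told when it will be stopped. For each $1<\eta<5$, the best achievable worst-case excess of the mean squared error over its efficient leading term has order $n^{d(\eta)-2}$. The exponent $d$ is explicit and changes formula at $\sqrt3$, $2$ and $3$. Under the usual moment bound on the iterates, averaging with any matrix gain is polynomially worse. We then ask whether tuning can be left to the data. One algorithm can attain the optimal order for all exponents near $\eta$ if and only if $\eta<\sqrt3$.

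## 1 INTRODUCTION

Stochastic approximation (SA) locates the root $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ from noisy evaluations $\tilde h$ (Robbins and Monro 1951). Two standard refinements are to estimate the Jacobian $H$ at the root (Venter 1967; Spall 2000) and to average the iterates (Ruppert 1988; Polyak and Juditsky 1992). Hashemi and Pasupathy (2012) combine them in the iteration

$$Z_n=Z_{n-1}-\gamma_n\bar H_n^{-1}\tilde h(Z_{n-1}),\qquad Y_n=\frac1{n+1}\sum_{i=0}^nZ_i. \tag{1}$$

Their only smoothness assumption is that $h(z)=H(z-z^*)+O(\|z-z^*\|^\eta)$ for some $\eta>1$. Their limit covariance is $H^{-1}\Gamma H^{-T}$, where $\Gamma$ is the noise covariance. Averaging alone already gives this covariance, and it is optimal (see Duchi and Ruan 2021). An and Huo (2026) obtain it under weaker conditions on how the gain matrix varies.

Any further asymptotic improvement must be sought in the next term of the error. Write $V=\operatorname{tr}(H^{-1}\Gamma H^{-T})$. For smooth gradient problems, Gadat and Panloup (2023), improving on Moulines and Bach (2011), bound the mean squared error of the average by $V/n+O(n^{-5/4})$. Sheshukova et al. (2024) obtain a comparable bound by extrapolation. Belomestny, Naumov, and Samsonov (2026) and Zhang and Xie (2026) prove lower bounds for the Gaussian approximation of the average with polynomial gains. These results concern particular recursions, so they do not say what an arbitrary algorithm could achieve.

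A second issue is tuning. Hashemi and Pasupathy describe the automatic choice of gains as an open, loosely defined problem, and propose holding the gain fixed for data-dependent durations. First-order theory cannot rank efficient tuning rules, but second-order theory can. We ask two questions.

**Q.1** Given only the expansion of order $\eta$ at the root, how close to $V/n$ can the mean squared error be kept?

**Q.2** Can this be done without knowing $\eta$ exactly?

We answer both for independent additive Gaussian noise, under the growth and monotonicity conditions of Section 2.1. The answer to Q.1 is $V/n+O(n^{d(\eta)-2})$, where

$$d(\eta)=\begin{cases}(3-\eta)/2,&1<\eta\le\sqrt3,\\ 2\eta/(\eta^2+2\eta-1),&\sqrt3\le\eta\le2,\\ 4/(\eta^2+3),&2\le\eta\le3,\\ (5-\eta)/(\eta+3),&3\le\eta<5.\end{cases} \tag{2}$$

No algorithm improves this order throughout a range $N\le n\le2N$. Averages such as (1), under the usual moment bound, have exponent at least $2/(\eta+1)$, which always exceeds $d(\eta)$. The answer to Q.2 is locally yes below $\sqrt3$. In contrast, no algorithm is optimal for two different exponents in $[\sqrt3,5)$, whatever rule it uses to tune itself.

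Several ingredients are classical. Our lower bounds use the integration by parts behind the van Trees inequality (Bobrovsky, Mayer-Wolf, and Zakai 1987; Gill and Levit 1995). The conflict between sampling near the root and learning the slope goes back to Lai and Robbins (1979). Second-order minimax theory with an unknown shape appears in Dalalyan, Golubev, and Tsybakov (2006), and two-class obstructions to adaptation appear in Lepskii (1990). Our estimator has the form studied by Frees and Ruppert (1990). It uses feedback from cumulative outputs, as in Bather (1989), and random-direction differences, as in Spall (2000). What we add is the sharp balance, for each $\eta$, between how often and how far an algorithm should sample away from the root.

Section 2.1 gives the model. Sections 2.2 and 2.3 answer Q.1, Section 2.4 answers Q.2, and Section 3 concludes.

## 2 MAIN RESULTS

An *algorithm* chooses points $X_1,X_2,\ldots$, observes $\tilde h_t=h(X_t)+\varepsilon_t$, and reports an estimate $T_n$ after every call $n$. Its choices are measurable functions of the outputs seen so far and an independent random seed. Every call counts, including those used for derivatives.

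### 2.1 Assumptions and Notation

Fix $q\ge1$, constants $0<\mu<K$ and $L>0$, and a positive definite matrix $\Gamma$. Let $\mathcal H_\eta$ consist of the measurable $h$ that satisfy A.1 and A.2 for some matrix $H$ and some $z^*$ with $\|z^*\|\le\sqrt q$. We assume A.3 throughout.

**A.1** The remainder $r(u)=h(z^*+u)-Hu$ satisfies $\|r(u)\|\le L\|u\|^\eta$ for all $u$.

**A.2** For all $u$, $\|h(z^*+u)\|\le K\|u\|$ and $u^Th(z^*+u)\ge\mu\|u\|^2$.

**A.3** The $\varepsilon_t$ are independent $N(0,\Gamma)$ vectors.

Assumption A.1 is condition C.1 of Hashemi and Pasupathy (2012), since under A.2 a local bound extends globally with a larger $L$. Assumption A.2 plays the role of their C.2 and C.4, and A.3 is a special case of their C.6. Away from the root, $h$ need not be continuous. Letting $u\to0$ shows that the linear map $H$ also satisfies A.2.

Define the *deficiency*

$$R_n(h)=n^2E\|T_n-z^*\|^2-nV,\qquad R_n(\eta)=\sup_{h\in\mathcal H_\eta}R_n(h).$$

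To first order, $R_n(h)/V$ is the number of wasted calls (Hodges and Lehmann 1970).

We write $\Sigma_n=\sum_{t\le n}\varepsilon_t$, and $\|\cdot\|_p$ for the $L^p$ norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities above, the exponents, and the order $p$ of a moment.

### 2.2 Lower Bounds on the Deficiency

In this section we bound the deficiency of every algorithm from below. We also give a stronger bound for averaged iterates.

**Theorem 1** Let $1<\eta<5$.

(i) There are $c>0$ and $N_0$ such that every algorithm satisfies
$$\max_{N\le n\le2N}R_n(\eta)\ge cN^{d(\eta)}\qquad(N\ge N_0).$$

(ii) Let $I\subset\mathbb N$ be deterministic, with $|I\cap[1,n]|\ge\omega n$ for all $n$ and some $\omega>0$. Suppose that $T_n$ is the average of the $X_t$ with $t\in I\cap[1,n]$, and that $E\|X_t-z^*\|^2\le C_0t^{-1/\eta}$ for all $t\in I$ and $h\in\mathcal H_\eta$. Then (i) holds with $2/(\eta+1)$ in place of $d(\eta)$, and with constants that also depend on $\omega$ and $C_0$.

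*Proof of (i).* **Step 1: an identity, and reduction to one dimension.** First let $q=1$ and $\Gamma=1$. Let $h$ depend in a Lipschitz way on finitely many parameters, drawn independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$. The logarithmic derivative $\ell$ of this density has mean $0$ and variance $\pi^2$. The score of a parameter $x$ after $n$ calls satisfies

$$s_x=\ell(x)+\sum_{t\le n}\partial_xh(X_t)\,\varepsilon_t,\qquad Es_x^2=\pi^2+E\sum_{t\le n}(\partial_xh(X_t))^2.$$

Let $F\in L^2$ be a function of the parameters and the data, absolutely continuous in $x$, with $\partial_xF\in L^1$. Integrating by parts with the data held fixed gives

$$E\,\partial_xF=-E[Fs_x]. \tag{3}$$

Take $h(z)=g(z-\theta)$, where $\theta$ is one parameter, the shape $g$ depends only on the others, and $g(0)=0$. Put $\beta=g'(0)$ and $u_t=X_t-\theta$. By (3), $E[(T_n-\theta)s_\theta]=1$. Expanding a square therefore gives

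$$E\Big(n\beta(T_n-\theta)-\frac{s_\theta}\beta\Big)^2+E\sum_{t\le n}\Big(1-\frac{g'(u_t)^2}{\beta^2}\Big)=E\Big[\beta^2R_n(h)+\frac{\pi^2}{\beta^2}\Big]. \tag{4}$$

For general $q$, work in an eigenbasis of $\Gamma$ and put $\beta_0=(\mu+K)/2$. Place a scalar problem in the first coordinate. In each other coordinate use $\beta_0(z_i-\theta_i)$, with $\theta_i$ drawn as above. By (4), each other coordinate contributes at least $-C$ to the mean deficiency, for a constant $C$. Simulating these coordinates as part of the seed yields a scalar algorithm with deficiency at most $R_n(\eta)+C$.

After rescaling the outputs, we may thus assume $q=\Gamma=1$. Suppose that

$$R_n(\eta)\le D\quad(N\le n\le2N),\qquad1\le D\le N.$$

It suffices to show that $D\gtrsim N^{d(\eta)}$. Fix $\kappa=\min\{(K-\mu)/64,\,L/8\}$.

**Step 2: the cost of sampling away from the root.** Let $0<\delta\le D^{-1/(2\eta)}$ and $\psi(u)=(|u|\wedge\delta)^\eta$. Consider shapes

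$$g(u)=f(u)+\kappa(a-2\operatorname{sgn}u)\psi(u). \tag{5}$$

Here $a$ is a parameter, and $f$ is a Lipschitz function, free of $a$ and $\theta$, with $f(0)=0$ and $f'\le f'(0)=\beta$ almost everywhere. Assume that $\mu\le g'\le K$ and $g(\cdot-\theta)\in\mathcal H_\eta$ for all parameter values. Define

$$W_n=n\beta(T_n-\theta)+\sum_{t\le n}\big(\tilde h_t-g(u_t)\big),\qquad Q_s=E\sum_{t\le2N}(|u_t|\wedge\delta)^s.$$

We claim that, with constants independent of $\delta$,

$$EW_n^2\lesssim D\quad(N\le n\le2N),\qquad Q_\eta\lesssim\sqrt D,\qquad Q_{\eta-1}\lesssim D+\sqrt D/\delta. \tag{6}$$

Since $\beta-g'\ge\kappa|\psi'|$, both terms on the left of (4) are nonnegative, so both are $O(D)$. Now

$$W_n=\Big(n\beta(T_n-\theta)-\frac{s_\theta}\beta\Big)+\frac{\ell(\theta)}\beta+\sum_{t\le n}\Big(1-\frac{g'(u_t)}\beta\Big)\varepsilon_t,$$

and $(1-x)^2\le1-x\le1-x^2$ on $[0,1]$. This proves the first bound, and also $E\sum_{t\le2N}|\psi'(u_t)|\lesssim D$.

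Next, $\partial_aW_{2N}=-\kappa\sum_{t\le 2N}\psi(u_t)$. By (3) and Cauchy–Schwarz,

$$Q_\eta\lesssim\sqrt D\,(1+\delta^\eta Q_\eta)^{1/2}\le\sqrt D\,(1+Q_\eta/\sqrt D)^{1/2},$$

which gives the second bound. The third follows because $(|u|\wedge\delta)^{\eta-1}\le|\psi'(u)|+\psi(u)/\delta$.

**Step 3: the cost of an unknown slope.** Now take $\delta=D^{-1/(2\eta)}$ and $\phi(u)=\operatorname{sgn}(u)(|u|\wedge\delta)$. Introduce a third parameter $b$, and use (5) with

$$f(u)=\beta_0u+\kappa(1+b)\delta^{\eta-1}\phi(u). \tag{7}$$

Then $\beta=\beta_0+\kappa(1+b)\delta^{\eta-1}$, and

$$|g'-\beta_0|\le17\kappa,\qquad|g(u)-\beta u|\le5\kappa\min(|u|^\eta,|u|). \tag{8}$$

So Step 2 applies, and it gives $Q_{\eta-1}\lesssim D$.

Put $U_n=n(T_n-\theta)-\sum_{t\le n}\phi(u_t)$. With the data fixed, $U_n$ does not depend on $b$, and $\partial_bW_n=\kappa\delta^{\eta-1}U_n$. Applying (3) to $F=\operatorname{sgn}(U_n)W_n$ gives

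$$\delta^{\eta-1}E|U_n|\lesssim\sqrt D\,(1+\delta^{2\eta-2}Q_2)^{1/2}.$$

Since $W_n-\beta U_n=\beta\sum_{t\le n}\phi(u_t)+\Sigma_n$, it follows that for $N\le n\le2N$,

$$E\Big|\beta\sum_{t\le n}\phi(u_t)+\Sigma_n\Big|\le M,\qquad M^2:=CD\big(D^{(\eta-1)/\eta}+Q_2\big), \tag{9}$$

where $C\ge1$ is a constant. In other words, the sampling points must keep cancelling a random walk.

**Step 4: cancelling a random walk requires movement.** Let $x_t$ be any random variables, let $\omega_n\ge\omega>0$ be constants, and let $M\ge1$. Suppose that $E|\sum_{t\le n}x_t+\omega_n\Sigma_n|\le M$ for $N\le n\le2N$. We claim that there is $c=c(\omega)>0$ such that

$$M^2\le cN\quad\Longrightarrow\quad P\Big(\sum_{N<t\le2N}|x_t|\ge cN/M\Big)\ge\frac34. \tag{10}$$

Cut $(N,2N]$ into $k=\lfloor N/m\rfloor$ intervals of length $m=\lceil(1024M/\omega)^2\rceil$, ignoring what is left over. For small $c$ we have $m\le N$, so $k\ge N/(2m)$.

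Across each interval, the increment of $\omega_n\Sigma_n$ is a centered Gaussian with variance at least $\omega^2m$. Its absolute value is below $64M$ with probability at most $1/16$. By Markov's inequality, with probability at least $7/8$, half or more of these absolute increments reach $64M$. They then total at least $32kM$.

Again by Markov's inequality, with probability at least $7/8$, the absolute increments of $\sum_{t\le n}x_t+\omega_n\Sigma_n$ total at most $16kM$. On both events, $\sum|x_t|\ge16kM$. This proves (10).

**Step 5: the exponents.** Apply (3), with $x=\theta$, to $F=\operatorname{sgn}(u_t)(|u_t|\wedge\tau)$. It gives $P(|u_t|<\tau)\lesssim\tau\sqrt N$ for $t\le 2N$. Since $\delta\ge N^{-1/2}$, we obtain $Q_s\gtrsim N^{1-s/2}$ for each $s>0$. In particular,

$$D\gtrsim Q_{\eta-1}\gtrsim N^{(3-\eta)/2}. \tag{11}$$

We also obtain

$$MQ_1\gtrsim N. \tag{12}$$

Indeed, this follows from (9) and (10) if $M^2\le cN$, and from $Q_1\gtrsim\sqrt N$ otherwise.

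Put $y=(D/N)^{1/(\eta-1)}\le1$. Hölder's inequality gives the following bounds.

- For $\eta\le2$: $Q_1\le Q_{\eta-1}^{\eta-1}Q_\eta^{2-\eta}$. Also $Q_2\le\delta^{2-\eta}Q_\eta$.
- For $2\le\eta\le3$: $Q_2\le Q_{\eta-1}^{\eta-2}Q_\eta^{3-\eta}$.
- For $s\le\eta-1$: $Q_s\lesssim Ny^s$.

For $\eta\ge3$ we also have $D^{(\eta-1)/\eta}\le D\le Ny^2$. Substituting (6) yields Table 1.

*Table 1: Upper bounds, up to constants, and their consequences.*

| Range | $Q_1$ | $M^2$ | Consequence of (12) |
|---|---|---|---|
| $1<\eta\le2$ | $D^{\eta/2}$ | $D^{(2\eta-1)/\eta}$ | $D^{\eta^2+2\eta-1}\gtrsim N^{2\eta}$ |
| $2\le\eta\le3$ | $Ny$ | $D^{(\eta+1)/2}$ | $D^{\eta^2+3}\gtrsim N^4$ |
| $3\le\eta<5$ | $Ny$ | $DNy^2$ | $D^{\eta+3}\gtrsim N^{5-\eta}$ |

The last column and (11) prove (i).

*Proof of (ii).* The reduction in Step 1 preserves the hypotheses. Use the prior of Step 3, and put $\omega_n=|I\cap[1,n]|/n$. Then

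$$\omega_nW_n=\beta\sum_{t\in I,\,t\le n}u_t+\omega_n\Sigma_n.$$

The expected number of $t\le2N$ with $|u_t|>\delta$ is at most $Q_\eta/\delta^\eta\lesssim D$. By (6), (10) and Cauchy–Schwarz, either $D\gtrsim N$ or

$$\frac N{\sqrt D}\lesssim E\sum_{t\in I,\,N<t\le2N}|u_t|\lesssim Q_1+\big(DN^{1-1/\eta}\big)^{1/2}.$$

If the first term on the right dominates, Table 1 gives $D\gtrsim N^{2/(\eta+1)}$. Otherwise $D\gtrsim N^{(\eta+1)/(2\eta)}\ge N^{2/(\eta+1)}$. □

Up to indexing, the output of (1) has the form in (ii) whenever each Jacobian update uses a fixed number of calls. The moment hypothesis corresponds to Theorem 1 and condition C.5(b) of Hashemi and Pasupathy (2012). Part (ii) places no other restriction on the gains, which may be random matrices.

### 2.3 An Algorithm That Attains the Bound

The algorithm uses its derivative estimate to correct the average. The error left by this correction is the Jacobian error multiplied by the sum of the outputs. *Probes* reduce the first factor, and *steering calls* reduce the second.

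Let $A,v,B,w$ be powers of $n$. By time $n$ the algorithm makes on the order of $A$ steering calls at distance $v$ from the root, and $B$ probes at distance $w$. Put $D=n^{d(\eta)}$ and $m=(n/(Av))^2=n^\lambda$. We require $1/2\le\lambda<1$ and, for all $n\ge1$:

**P.1** $n^{(3-\eta)/2}\le D$.

**P.2** $A\le n$, $\;v\le D^{-1/2}$ and $Av^{\eta-1}\le D$.

**P.3** $\max(D,\sqrt n)\le B\le n$, $\;w\ge n^{-1/2}$, $\;Bw^{\eta-1}\le D$ and $Bw^\eta\le\sqrt D$.

**P.4** $m\le DBw^2$.

These conditions imply $v\ge n^{-1/2}$ and $w\le1$. Substitution shows that the choices in Table 2 satisfy them. For P.1, and for P.4 in the first row, use the identities

$$4\eta-(3-\eta)(\eta^2+2\eta-1)=(\eta-1)(\eta^2-3),\qquad8-(3-\eta)(\eta^2+3)=(\eta-1)^3.$$

*Table 2: Optimal parameters.*

| Range | $A$ | $v$ | $B$ | $w$ | $\lambda(\eta)$ |
|---|---|---|---|---|---|
| $1<\eta\le2$ | $D^{(\eta+1)/2}$ | $D^{-1/2}$ | $D$ | $D^{-1/(2\eta)}$ | $2-\eta d(\eta)$ |
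| $2<\eta\le3$ | $n$ | $D^{-(\eta+1)/4}$ | $D^{(\eta+1)/2}$ | $D^{-1/2}$ | $2(\eta+1)/(\eta^2+3)$ |
| $3<\eta<5$ | $n$ | $n^{-2/(\eta+3)}$ | $n$ | $n^{-2/(\eta+3)}$ | $4/(\eta+3)$ |

The algorithm runs in blocks $k=1,2,\ldots$. A subscript $k$ on any of these powers means evaluation at $n_k=k^{1/(1-\lambda)}$, so that $m_k=n_k/k$. Set

$$a_k=\lceil A_k/k\rceil,\quad b_k=\lceil B_k/k\rceil,\quad\rho=\frac\mu{K^2},\quad\gamma=\frac3{\mu(1-\lambda)},\quad Z_1=0.$$

Let $S_k$ be the sum of all outputs before block $k$. Each $\xi$ below is a fresh standard normal vector. Block $k$ has three parts.

1. *Rest.* Make $\lceil m_k\rceil$ calls at $Z_k$. With $\bar h_k$ their mean output, set $Z_{k+1}=Z_k-(\gamma/k)\bar h_k$.
2. *Steer.* Make $a_k$ calls at the single point $Z_k-\rho S_k/a_k+v_k\xi$.
3. *Probe.* Make $b_k$ pairs of calls at $Z_k\pm w_k\xi$, with one $\xi$ per pair. A pair with outputs $\tilde h^\pm$ gives the matrix $(\tilde h^+-\tilde h^-)\xi^T/(2w_k)$.

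For $k\ge2$, let $\hat H_k$ be the mean of these matrices over blocks $\lfloor k/2\rfloor,\ldots,k-1$. Let $\hat H_1=\mu I_q$. Define $G(\cdot)$ to project a matrix, in Frobenius norm, onto $\{\Lambda:\Lambda+\Lambda^T\succeq2\mu I_q\}$ and then invert it. Inverses on this convex set have norm at most $1/\mu$, so $G$ is Lipschitz. Also $G(H)=H^{-1}$. If call $n$ lies in block $k$, the algorithm reports

$$T_n=\frac1n\sum_{t\le n}X_t-G(\hat H_k)\,\frac1n\sum_{t\le n}\tilde h_t. \tag{13}$$

**Theorem 2** Let $1<\eta<5$ and $1/2\le\lambda<1$, and let P.1–P.4 hold. Then the estimator (13) satisfies $|R_n(h)|\lesssim n^{d(\eta)}$ for all $n\ge1$ and all $h\in\mathcal H_\eta$.

*Proof.* We have $A_k/k=\sqrt{m_k}/v_k\ge1$ and $B_k/k=B_km_k/n_k\ge1$. Thus rounding affects only constants, block $k$ has length $\asymp m_k$, and every call $n$ in it satisfies $n\asymp n_k$.

Put $u_t=X_t-z^*$ and $S(n)=\sum_{t\le n}\tilde h_t$. Then

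$$n(T_n-z^*)=-H^{-1}\Sigma_n-H^{-1}\sum_{t\le n}r(u_t)+\big(H^{-1}-G(\hat H_k)\big)S(n). \tag{14}$$

The first term has second moment exactly $nV$. It suffices to show that each other term has second moment $O(D_k)$, and cross moment $O(D_k)$ with $\Sigma_n$. The first block is trivial. All moment bounds below hold for every fixed $p\ge2$.

We use three standard facts.

(a) If $E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Indeed, $t\mapsto\|X+tY\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|Y\|_p^2$.

(b) If $y_k\ge0$ and $y_{k+1}\le(1-c/k+C/k^2)y_k+Ck^{-1-s}$ with $c>s>0$, then $y_k=O(k^{-s})$ (Chung 1954).

(c) Let $r_\sigma(x)=E\,r(x+\sigma\xi)$ and $\tilde r_\sigma(x)=E[r(x+\sigma\xi)\xi^T]$. Differentiating the Gaussian density and using A.1 bounds both derivatives by $C(\|x\|+\sigma)^\eta/\sigma$. Hence, if every $L^p$ norm of the random vectors $x,x'$ is $O(\sigma)$, then
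$$\|r_\sigma(x)-r_\sigma(x')\|_p+\|\tilde r_\sigma(x)-\tilde r_\sigma(x')\|_p\lesssim\sigma^{\eta-1}\|x-x'\|_{2p}.$$

**Step 1: stability.** By A.2, for $t\ge0$,

$$\|u-t\,h(z^*+u)\|^2\le(1-2\mu t+K^2t^2)\|u\|^2. \tag{15}$$

Put $\Delta_k=Z_k-z^*$. By (a) and (15),

$$\|\Delta_{k+1}\|_p^2\le(1-2\mu\gamma/k+C/k^2)\|\Delta_k\|_p^2+C/(kn_k).$$

So (b) gives $\|\Delta_k\|_p\lesssim n_k^{-1/2}$.

At the steering point, $u=\Delta_k+v_k\xi-\rho S_k/a_k$. Therefore

$$S_k+a_kh(z^*+u)=\frac{a_k}\rho\Big[\Delta_k+v_k\xi-\big(u-\rho h(z^*+u)\big)\Big].$$

By (15), this has $L^p$ norm at most $\chi\|S_k\|_p+Ca_kv_k$, where $\chi=(1-\mu^2/K^2)^{1/2}<1$ and $a_kv_k\lesssim\sqrt{m_k}$.

The terms $\pm w_kH\xi$ cancel within each probe pair. The rest calls, the probes and all the noise of the block thus contribute at most

$$C\big(m_kn_k^{-1/2}+b_kw_k^\eta+\sqrt{m_k}\big)\lesssim\sqrt{m_k}.$$

Hence $\|S_{k+1}\|_p\le\chi\|S_k\|_p+C\sqrt{m_k}$, and so $\|S_k\|_p\lesssim\sqrt{m_k}$.

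It follows that $\|u_t\|_p$ is $O(n_k^{-1/2})$, $O(v_k)$ and $O(w_k)$ for the three kinds of call. For $n$ in block $k$, conditions P.1–P.3 now give

$$\|S(n)\|_p\lesssim\sqrt{m_k},\qquad\sum_{t\in\text{block }k}\|r(u_t)\|_p\lesssim\frac{n_k^{1-\eta/2}+A_kv_k^\eta+B_kw_k^\eta}k\lesssim\frac{\sqrt{D_k}}k. \tag{16}$$

Since $D_k$ is a positive power of $k$, summing over blocks gives $\|\sum_{t\le n}r(u_t)\|_2^2\lesssim D_k$.

**Step 2: a linear comparison run.** For the analysis only, run the algorithm on $z\mapsto H(z-z^*)$ with the same noise and the same vectors $\xi$. Start it from $Z_1^0=z^*-H^{-1}\varepsilon_1$, and mark its quantities with a superscript $0$.

Suppose a fixed vector $x$ is added to every $\varepsilon_t$. By induction, every point of this run moves by $-H^{-1}x$ and every output is unchanged. Thus $S^0(n)$ is measurable with respect to the $\sigma$-field $\mathcal G_n$ generated by the vectors $\xi$ and the differences $\varepsilon_s-\varepsilon_t$ with $s,t\le n$. By A.3, $\mathcal G_n$ is independent of $\Sigma_n$.

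We next compare the two runs. We have

$$\Delta_{k+1}-\Delta_{k+1}^0=(I_q-\gamma H/k)(\Delta_k-\Delta_k^0)-(\gamma/k)\,r(\Delta_k).$$

Since $\mu\gamma>\eta/(2(1-\lambda))$, fact (b) gives $\|\Delta_k-\Delta_k^0\|_p\lesssim n_k^{-\eta/2}$. Similarly,

$$S_{k+1}-S_{k+1}^0=(I_q-\rho H)(S_k-S_k^0)+\sum_{t\in\text{block }k}\big[H(\Delta_k-\Delta_k^0)+r(u_t)\big].$$

Here $\|I_q-\rho H\|\le\chi$, and by (16) the sum has $L^p$ norm $O(\sqrt{D_k}/k)$. Iterating, and then adding a partial block, gives

$$\|S_k-S_k^0\|_p+\|S(n)-S^0(n)\|_p\lesssim\sqrt{D_k}/k. \tag{17}$$

**Step 3: the cross moment of the remainders.** Let call $t$ lie in block $k$, and let $\Sigma_{(k)}$ be the sum of the noise before that block. The point $u_t$ is independent of all later noise. So for any $n\ge t$,

$$E[\Sigma_nr(u_t)^T]=E[\Sigma_{(k)}r(u_t)^T].$$

This vanishes for $k=1$. For a rest call it is $O(n_k^{(1-\eta)/2})$ by Cauchy–Schwarz.

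For a steering call, integrating out $\xi$ replaces $r(u_t)$ by $r_{v_k}(x)$, where $x=\Delta_k-\rho S_k/a_k$. The vector $x'=-\rho S_k^0/a_k$ is independent of $\Sigma_{(k)}$ by Step 2, so we may subtract $r_{v_k}(x')$. By (17) and P.2,

$$\|x-x'\|_p\lesssim n_k^{-1/2}+\frac{\sqrt{D_k}}{A_k}=n_k^{-1/2}+\frac{v_k\sqrt{D_km_k}}{n_k}\lesssim n_k^{-1/2}.$$

By (c) and $\|\Sigma_{(k)}\|_2\lesssim\sqrt{n_k}$, the cross moment is $O(v_k^{\eta-1})$. For a probe, the same argument with $x=\Delta_k$ and $x'=0$ gives $O(w_k^{\eta-1})$.

Block $k$ therefore contributes at most

$$\frac Ck\big(n_k^{(3-\eta)/2}+A_kv_k^{\eta-1}+B_kw_k^{\eta-1}\big)\lesssim\frac{D_k}k.$$

The first $k$ blocks together contribute $O(D_k)$, as required.

**Step 4: the correction term.** A probe pair in block $i$ gives the matrix

$$H\xi\xi^T+\frac{(\varepsilon^+-\varepsilon^-)\xi^T}{2w_i}+\frac{\big(r(\Delta_i+w_i\xi)-r(\Delta_i-w_i\xi)\big)\xi^T}{2w_i}.$$

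The last term has $L^p$ norm $O(w_i^{\eta-1})$, and its conditional mean given the past is $\tilde r_{w_i}(\Delta_i)/w_i$. Define $\hat H_k^*$ like $\hat H_k$, but with this term replaced by the constant $\tilde r_{w_i}(0)/w_i$. For $n$ in block $k$, the matrix $\hat H_k^*$ is $\mathcal G_n$-measurable.

The mean is taken over $\asymp B_k$ pairs, all with $w_i\asymp w_k$. Put $e_k=(B_kw_k^2)^{-1/2}$. By (a) and (c),

$$\|\hat H_k^*-H\|_p\lesssim e_k+w_k^{\eta-1}\lesssim e_k,$$

$$\|\hat H_k-\hat H_k^*\|_p\lesssim w_k^{\eta-2}n_k^{-1/2}+w_k^{\eta-1}B_k^{-1/2}\lesssim e_k\sqrt{D_k/n_k}.$$

Here we used three consequences of P.3: $Bw^{2\eta}\le1$, $\sqrt B\,w^{\eta-1}\le\sqrt D$ and $w^\eta\le\sqrt{D/n}$.

Condition P.4 says that $e_k\sqrt{m_k}\le\sqrt{D_k}$. By (16) and Hölder's inequality, the last term of (14) thus has second moment $O(D_k)$.

Finally, $(H^{-1}-G(\hat H_k^*))S^0(n)$ is independent of $\Sigma_n$. By (16), (17) and $1/k\le\sqrt{m_k/n_k}$, its $L^2$ distance from the last term of (14) is at most

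$$C\big(e_k\sqrt{D_km_k/n_k}+e_k\sqrt{D_k}/k\big)\lesssim D_k/\sqrt{n_k}.$$

Cauchy–Schwarz bounds the remaining cross moment by $O(D_k)$. □

Theorems 1 and 2 show that (2) is exact. For $\eta\ge5$, assumption A.1 also holds with every exponent in $(1,5)$ once $L$ is enlarged. So for each $\zeta>0$, some algorithm then has deficiency $O(n^\zeta)$.

### 2.4 Tuning Without Knowing the Exponent

The parameters in Table 2 depend on $\eta$. Our last result determines when that dependence can be removed locally.

**Theorem 3**

(i) If $1<\eta_0<\sqrt3$, then a single algorithm satisfies $R_n(\eta)=O(n^{d(\eta)})$ for every $\eta$ in some neighborhood of $\eta_0$.

(ii) If $\sqrt3\le\eta_1<\eta_2<5$, then there are $\zeta>0$ and $N_0$ with the following property. For every algorithm and every $N\ge N_0$, at least one $i\in\{1,2\}$ satisfies
$$\max_{N\le n\le2N}R_n(\eta_i)\ge N^{d(\eta_i)+\zeta}.$$

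*Proof of (i).* Start from the first row of Table 2 at $\eta_0$. Because $\eta_0<\sqrt3$, condition P.4 is a strict inequality between exponents. For a small $\zeta>0$, multiply $v$ and $w$ by $n^{-\zeta}$, and multiply $B$ by $n^\zeta$. Then every inequality in P.2–P.4 is strict, and still $1/2<\lambda<1$.

By continuity, these same $A,v,B,w$ satisfy P.2–P.4 with $D=n^{d(\eta)}$ for all $\eta$ near $\eta_0$. Condition P.1 holds by (2). The algorithm depends on $\eta$ only through $A,v,B,w$, so Theorem 2 applies at every such $\eta$.

*Proof of (ii).* Suppose that both inequalities fail. Reduce to $q=\Gamma=1$ as in Theorem 1. For small $\zeta$ and large $N$, the two deficiencies are at most $D_i=2N^{d(\eta_i)+\zeta}\le N$ on $[N,2N]$.

Put $\lambda_i=\lambda(\eta_i)$. On $[\sqrt3,2]$ we have $\lambda(\eta)=(4\eta-2)/(\eta^2+2\eta-1)$. With Table 2, this shows that $\lambda$ is continuous and strictly decreasing on $[\sqrt3,5)$, and that $\lambda(2)=6/7$. Since $\eta_i\ge\sqrt3$, the bounds of Table 1 at $D=D_i$ read

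$$Q_1\lesssim N^{1-\lambda_i/2+O(\zeta)},\qquad M^2\lesssim N^{\lambda_i+O(\zeta)}. \tag{18}$$

We build two priors that the algorithm cannot reliably distinguish. Let $g_2$ be the shape given by (5) and (7) for $(\eta_2,D_2)$, with $\delta_2=D_2^{-1/(2\eta_2)}$. With a fourth parameter $a'$ and a constant $0<\tau\le1$, put

$$g_1(u)=g_2(u)+\kappa(a'-2\operatorname{sgn}u)(|u|\wedge\delta_1)^{\eta_1},\qquad\delta_1^{\eta_1}=\tau D_1^{-1/2}.$$

By (8), $|g_1'-\beta_0|\le32\kappa$ and $|g_1(u)-\beta u|\le8\kappa|u|^{\eta_1}$. Also $g_2'\le g_2'(0)$. Hence (6) applies to $g_1$, with $f=g_2$ and $(\eta,D,\delta)=(\eta_1,D_1,\delta_1)$.

Let $P_i$ be the joint law, under shape $g_i$, of the four parameters, the seed and the first $2N$ outputs. By the chain rule for relative entropy and (6),

$$\mathrm{KL}(P_1\|P_2)=\tfrac12E_1\sum_{t\le2N}(g_1-g_2)^2(u_t)\lesssim\delta_1^{\eta_1}\sqrt{D_1}=\tau.$$

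Fix $\tau$ so small that Pinsker's inequality bounds the total variation distance by $1/8$.

With suitable constants, each of the following events has $P_2$-probability at least $3/4$. All sums and counts run over $t\le2N$.

1. $\sum(|u_t|\wedge\delta_1)\lesssim N^{1-\lambda_1/2+O(\zeta)}$ and $\#\{t:|u_t|>\delta_1\}\lesssim D_1$. Both bounds hold in $P_1$-mean, because the $Q_1$ column of Table 1 uses only (6). Apply Markov's inequality under $P_1$, and then change the measure.
2. $\sum(|u_t|\wedge\delta_2)^{\eta_2}\lesssim\sqrt{D_2}$. This follows from (6) and Markov's inequality under $P_2$.
3. $\sum(|u_t|\wedge\delta_2)\gtrsim N^{1-\lambda_2/2-O(\zeta)}$. This follows from (9), (10) and (18), since $M^2=o(N)$.

The three events therefore intersect. On their intersection, split the third sum according to whether $|u_t|\le\delta_1$. Hölder's inequality, applied to the terms with $|u_t|>\delta_1$, gives

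$$N^{1-\lambda_2/2-O(\zeta)}\lesssim N^{1-\lambda_1/2+O(\zeta)}+D_1^{1-1/\eta_2}D_2^{1/(2\eta_2)}. \tag{19}$$

We compare the exponents at $\zeta=0$. The first exponent on the right is smaller than the one on the left, because $\lambda_1>\lambda_2$. Since $d(\eta_i)\le d(\sqrt3)<0.634$, the second exponent is below $0.634\,(1-1/(2\eta_2))$.

- If $\eta_2\le2$, this is below $1/2<1-\lambda_2/2$.
- If $2<\eta_2<5$, it is below $0.5706<4/7<1-\lambda_2/2$.

So (19) fails for small $\zeta$ and large $N$, a contradiction. □

The smoother class requires more steering than the rougher class can tolerate, and the data do not reveal which class is present. Part (ii) covers every data-driven gain rule, including the random holding times of Hashemi and Pasupathy (2012) when these are chosen from the observed history.

## 3 CONCLUDING REMARKS

Under A.1–A.3 and the usual moment bound, placing a derivative estimate inside an averaged recursion wastes at least order $n^{2/(\eta+1)}$ calls in the worst case. Using the estimate to correct the average, with a suitable sampling design, reduces this to $n^{d(\eta)}$. No algorithm that may be stopped at any time does better. For $\sqrt3\le\eta<5$, the optimal order cannot be attained at two exponents at once. This gives a negative answer to one precise form of the automatic tuning problem.

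The results concern orders in fixed dimension, and our algorithm uses the constants $\mu$ and $K$. The upper bound relies on the independence of a Gaussian sample mean from its residuals, and we have not extended it to other noise laws. The lower bounds assume independent calls. They do not cover direct derivative observations, or methods that reuse one random input at two points (Li et al. 2020). We have not determined the exact trade-off between the two deficiencies in Theorem 3(ii).
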